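\documentclass{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\est}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lottery}{\textsc{CBwLottery}}

\title{Optimal Regret and Payments for Incentivising Exploration\\ with Hidden Adversarial Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a platform that shows least-squares estimates of $N$ items to myopic users and pays them to explore. User contexts are $d$-dimensional, adversarial, and hidden until the payments have been posted. We show that a lottery of non-negative payments, which never exceeds a budget $B$ and needs no forced exploration, has regret $\tilde O(N\sqrt{dT}+N^2dT/B)$ over $T$ rounds. We also prove that no payment scheme does better, up to logarithmic factors, when $d\ge C\log^4N$ and both $T$ and $B$ exceed a fixed polynomial in $N$, $d$ and $\log T$. This corrects the guarantee of Agrawal and Tulabandhula (2020), extends it to every budget, and answers their question about the payments needed for a given regret. In particular, not seeing the context costs a factor of about $\sqrt N$ in regret, however much the platform pays.
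\end{abstract}

\section{Introduction}\label{sec:intro}

Online stores, streaming services and health apps learn about their items from the people who use them. Each visitor reads the current ratings and takes what looks best for her, so an item with a few unlucky reviews may never be tried again. A discount can revive it. But discounts cost money, and they are often posted before the platform knows who will come next. A discount meant for one type of user is then collected by other types, whose choices it also distorts.

Agrawal and Tulabandhula~\cite{AT} model this as a principal-agent version of the linear contextual bandit, with $N$ arms and adversarial contexts that are revealed only after payments are set. Their main theorem states a regret bound of $\tilde O(\sqrt{TN}\log^{3/2}(TN))$, with instance parameters hidden. Their scheme begins with forced exploration, and their payment bound $O(N\sqrt{T\log(NT)})$ is for a net amount in which fines offset subsidies. They ask whether forced exploration can be avoided, and how much must be paid for a given regret. Their regret bound is imported from the smoothed analysis of the greedy algorithm~\cite{K18} and refers to perturbed contexts. Measured on the actual users, the regret of their scheme can be linear (Remark~\ref{rem:AT}). We know of no earlier valid $\sqrt T$ guarantee in this model.

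Other work on paying for exploration, which began with~\cite{FKKK}, gives the platform more information or better behaved users. Without contexts, Wang and Huang~\cite{WH} prove logarithmic upper and lower bounds on compensation. Chen, Frazier and Kempe~\cite{CFK} allow private preferences drawn from a known distribution. Kannan et al.~\cite{K17} induce fair play at cost $\tilde O(d\sqrt{N^3T})$ when the principal sees the contexts. Wang et al.~\cite{W21} pay users to follow LinUCB and obtain $\sqrt T$ regret and compensation, provided the platform first sees features that determine those of the user. Sufficiently diverse contexts make payments unnecessary, possibly after a warm start~\cite{BBK,K18}.

A separate line of work steers users by controlling what they are told~\cite{MSS,Sellke,RBR}. In the present model the estimates are public, and money is the only instrument.

\textit{Main contributions:} First, we give a scheme with non-negative payments and no forced exploration whose regret against any adaptive adversary is
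\begin{equation}\label{eq:rate}
O\Big(N\sqrt{dT\log T}+\frac{N^2dT\log^2T}{B}\Big)
\end{equation}
at any fixed confidence level, under any hard budget $B$ (Theorem~\ref{thm:upper}). No instance parameter is hidden. The scheme makes users follow the inverse gap weighting rule of Abe and Long~\cite{AL} and Foster and Rakhlin~\cite{FR}. The rule and the principle of its analysis are theirs. Our observation is that one cheap lottery implements it for all contexts at once.

Second, and this is the main technical result, we prove that both terms of~\eqref{eq:rate} are necessary up to logarithmic factors, jointly in $N$, $d$, $T$ and $B$, in the range stated in the abstract (Theorem~\ref{thm:lower}). In that range, an attainable regret $R$ therefore costs $\tilde\Theta(N^2dT/R)$ in payments.

Finally, the lower bound explains why~\eqref{eq:rate} has $N$ where~\cite{AT} states $\sqrt N$. No scheme has regret $\sqrt{NT}\,\mathrm{poly}(d,\log NT)$, even with unlimited payments and a free warm start. A platform that sees the context first can pay users to follow LinUCB, whose regret is $\tilde O(d\sqrt{NT})$ by the analysis of~\cite{APS} applied to each arm. So the extra factor is caused by hiding the context.

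\section{Problem Statement}\label{sec:problem}

There are $N\ge2$ arms with unknown attribute vectors $\mu_i\in\R^d$, and $T\ge3$ rounds. The user in round $t$ has context $\theta_t\in\R^d$. All these vectors have Euclidean norm at most $1$. We write $\|x\|_V^2=x^\top Vx$, and $\Phi$ denotes the standard normal distribution function.\\

\noindent\textbf{User choice and reward model:} In round $t$ the platform displays estimates $\est_i^t$ and posts payments $p^t\in[0,\infty)^N$. Simultaneously an adversary chooses $\theta_t$. Both may randomize and use the whole past, but neither sees the other's current move. The adversary knows the attributes and the platform's scheme. The user pulls an arm $i_t$ maximizing $\theta_t\cdot\est_i^t+p_i^t$, with ties broken arbitrarily, and is paid $p^t_{i_t}$. We exclude negative payments because subtracting a constant from all payments changes no choice and would make any budget vacuous.\\

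\noindent\textbf{Feedback model:} The platform then observes $\theta_t$, $i_t$ and $y_t=\theta_t\cdot\mu_{i_t}+\eta_t$. Given everything up to the choice of $i_t$, the noise satisfies $\E e^{s\eta_t}\le e^{s^2/2}$ for all real $s$. With $S_{i,t}=\{s<t:i_s=i\}$, the displayed estimates are
\[
\est_i^t=(V_i^t)^{-1}\sum_{s\in S_{i,t}}y_s\theta_s,\qquad V_i^t=I+\sum_{s\in S_{i,t}}\theta_s\theta_s^\top .
\]
We use ridge regression because ordinary least squares is undefined without a warm start (see also Remark~\ref{rem:ols}). Some rule must be fixed: a platform free to display any vectors could run Thompson sampling~\cite{AG} without paying.\\

\noindent\textbf{Learning objective:} The regret and the total payment are
\[
R(T)=\sum_{t=1}^T r_t,\quad r_t=\max_j\theta_t\cdot\mu_j-\theta_t\cdot\mu_{i_t},\qquad P(T)=\sum_{t=1}^Tp_{i_t}^t .
\]
The platform wants small regret subject to a budget $B>0$ on $P(T)$. Note that $0\le r_t\le2$.

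\section{Algorithms and Guarantees}\label{sec:alg}

Let $\Delta_{t,i}=\max_j\theta_t\cdot\est_j^t-\theta_t\cdot\est_i^t$ be the displayed gap of arm $i$. Inverse gap weighting plays each non-greedy arm with probability $a/(N(a+\Delta_{t,i}))$, for a parameter $a>0$. The platform cannot compute these probabilities, since it does not know $\theta_t$. The key idea is to \emph{let the user compare her gap with a random offer}. If a uniformly random arm carries a bonus $Z$ with $\Prob(Z>z)=a/(a+z)$, then her choice has exactly this distribution, whatever her context. A bonus on a random arm was used for two arms without contexts in~\cite{K17}. Here the heavy tail of $Z$ is what matters.

\Lottery{} (Algorithm~\ref{alg:lottery}) caps the bonus and enforces the budget. For a confidence level $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\ln\frac4\delta,\qquad \Gamma=N+Nd\ln\Big(1+\frac{T}{Nd}\Big)+8\ell^2,\\
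a=\min\Big\{\sqrt{\frac{N\Gamma}{T}},\ \frac{B}{8T\ln(eT)}\Big\}.
\end{gathered}
\end{equation}
Then $1\le\ell\le\sqrt{\Gamma/8}$ and $\Gamma\ge16$.

\begin{algorithm}[ht]
\textbf{Input:} $N$, $d$, horizon $T$, budget $B$, confidence level $\delta$.\\
Compute $\Gamma$ and $a$ from~\eqref{eq:params}.\\
\For{$t=1$ to $T$}{
Draw a uniform arm $J_t$ and an independent $Z_t\ge0$ with $\Prob(Z_t>z)=a/(a+z)$.\\
Offer $\min\{Z_t,\sqrt\Gamma\}$ on arm $J_t$ and $0$ on the other arms.\\
\textit{Budget check:} if the offer exceeds the remaining budget, offer $0$ instead.\\
The user chooses $i_t$, and the estimate of $i_t$ is updated.
}
\caption{\Lottery}\label{alg:lottery}
\end{algorithm}

We use a standard concentration bound. If $X_t\in[0,b]$ are adapted, with conditional means $\bar X_t$, then each of the inequalities
\begin{equation}\label{eq:conc}
\sum_tX_t\le2\sum_t\bar X_t+b\ell,\qquad \sum_t\bar X_t\le2\sum_tX_t+2b\ell
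\end{equation}
holds with probability at least $1-e^{-\ell}=1-\delta/4$. This follows from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

\begin{lemma}\label{lem:pay}
Run Algorithm~\ref{alg:lottery} without the budget check. Given the past and $\theta_t$, the mean of $\Delta_{t,i_t}$ is at most $a$. If $B\ge N\Gamma$, the offers sum to at most $B$ with probability at least $1-\delta/4$.
\end{lemma}
\begin{proof}
An arm with $\Delta_{t,i}>0$ is pulled only if $J_t=i$ and $Z_t\ge\Delta_{t,i}$. It therefore contributes at most $\Delta_{t,i}\,a/(N(a+\Delta_{t,i}))\le a/N$ to the mean.

The mean offer is $a\ln(1+\sqrt\Gamma/a)$, which increases with $a$. At $a=B/(8T\ln(eT))$ we have $\sqrt\Gamma/a\le T\ln(eT)$, because $B\ge2\Gamma\ge8\sqrt\Gamma$. As $\ln(1+T\ln(eT))\le2\ln(eT)$, the mean offer is at most $B/(4T)$. By~\eqref{eq:conc}, the offers sum to at most $B/2+\sqrt\Gamma\ell\le B$ with the stated probability.
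\end{proof}

Next we bound the prediction errors $e_t=\theta_t\cdot(\mu_{i_t}-\est^t_{i_t})$, using the usual potential for online ridge regression (cf.~\cite{AW}), namely $Q_t=\sum_i\|\est_i^t-\mu_i\|^2_{V_i^t}$.

\begin{lemma}\label{lem:ridge}
Under any payment scheme, with probability at least $1-\delta/4$ we have $Q_t+\frac13\sum_{s<t}e_s^2\le\Gamma$ for all $t\le T+1$.
\end{lemma}
\begin{proof}
Let $w_t=\theta_t^\top(V^t_{i_t})^{-1}\theta_t\in[0,1]$, $v=w_t/(1+w_t)$ and $f=e_t/(1+w_t)$. Since $V_i^t(\est_i^t-\mu_i)=\sum_{s\in S_{i,t}}\eta_s\theta_s-\mu_i$, the Sherman--Morrison formula gives
\[
Q_{t+1}-Q_t=v\eta_t^2-2f\eta_t-(1+w_t)f^2 .
\]
Sub-Gaussian noise satisfies $\E e^{s\eta_t^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. Condition on everything before $\eta_t$. By Cauchy--Schwarz and $(1-v/2)^2\ge1-v$,
\[
\E e^{(v\eta_t^2-2f\eta_t)/8}\le(1-v/2)^{-1/4}e^{f^2/16}\le(1+w_t)^{1/8}e^{f^2/16}.
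\]
Also $(1+w_t)f^2-f^2/2\ge e_t^2/3$. Hence
\[
\exp\Big(\tfrac18\Big[Q_t-Q_1+\tfrac13\sum_{s<t}e_s^2-\sum_{s<t}\ln(1+w_s)\Big]\Big)
\]
is a non-negative supermartingale starting at $1$. By Ville's inequality, the bracket stays below $8\ell\le 8\ell^2$ with probability at least $1-\delta/4$. Finally, $Q_1\le N$ and
\[
\sum_{s<t}\ln(1+w_s)=\sum_i\ln\det V_i^t\le Nd\ln(1+T/(Nd)),
\]
since the $Nd$ eigenvalues involved sum to at most $Nd+T$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every budget $B>0$ and every adaptive adversary, \Lottery{} always satisfies $P(T)\le B$. With probability at least $1-\delta$,
\[
R(T)\le8\sqrt{N\Gamma T}+\frac{32\,N\Gamma\,T\ln(eT)}{B}.
\]
\end{theorem}
\begin{proof}
The budget check gives $P(T)\le B$. The regret bound exceeds $2T$ if $B<N\Gamma$ or $a>1$, so assume neither holds. By Lemma~\ref{lem:pay}, the check is never triggered except with probability $\delta/4$. It thus suffices to show that, without the check, $R(T)\le4aT+4N\Gamma/a$ with probability at least $1-3\delta/4$.

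Let $i_t^*$ be a best arm for $\theta_t$. Write $\Delta_t^*=\Delta_{t,i^*_t}$ and $e_t^*=\theta_t\cdot(\mu_{i_t^*}-\est^t_{i_t^*})$, so that $r_t=e_t^*-\Delta_t^*+\Delta_{t,i_t}-e_t$. Put
\[
u_t=\mathbf 1\{Q_t\le\Gamma\}\min\{2,(e_t^*-\Delta_t^*-a)_+\}.
\]
Since $r_t\le2$, on the event of Lemma~\ref{lem:ridge} we have
\begin{equation}\label{eq:decomp}
r_t\le a+u_t+\min\{2,\Delta_{t,i_t}\}+|e_t| .
\end{equation}
On the same event, $\sum_t|e_t|\le aT+\sum_te_t^2/(4a)\le aT+3\Gamma/(4a)$. By Lemma~\ref{lem:pay} and~\eqref{eq:conc}, except with probability $\delta/4$,
\[
\sum_t\min\{2,\Delta_{t,i_t}\}\le2aT+2\ell\le2aT+\Gamma/(4a).
\]

To bound $\sum_tu_t$, define
\[
X_t=\frac Na\,(a+\Delta_t^*)\,u_t\,\mathbf 1\{J_t=i_t^*,\ Z_t>\Delta_t^*\}.
\]
Its mean given the past and $\theta_t$ is $u_t$. If $X_t>0$, then $a+\Delta_t^*<e_t^*\le\sqrt{Q_t}\le\sqrt\Gamma$. This has two consequences. First, $X_t\le2N\sqrt\Gamma/a$. Second, even the capped offer exceeds $\Delta_t^*$, so $i_t=i_t^*$ and $e_t=e_t^*$. The inequality $x(e_t-x)\le e_t^2/4$ with $x=a+\Delta^*_t$ then gives $X_t\le Ne_t^2/(4a)$. By~\eqref{eq:conc} and Lemma~\ref{lem:ridge}, outside a further event of probability $\delta/4$,
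\[
\sum_tu_t\le\frac{3N\Gamma}{2a}+\frac{4N\sqrt\Gamma\,\ell}{a}\le\frac{3N\Gamma}{a}.
\]
Summing~\eqref{eq:decomp} gives $R(T)\le4aT+4N\Gamma/a$.
\end{proof}

For fixed $\delta$ we have $\Gamma=O(Nd\log T)$, which gives~\eqref{eq:rate}. In particular, a budget of order $N\sqrt{dT}\log^{3/2}T$ buys regret $O(N\sqrt{dT\log T})$.

\begin{remark}\label{rem:AT}
The scheme of~\cite{AT} posts $p_i^t=\zeta_t\cdot\est_i^t$ with $\zeta_t\sim\mathcal N(0,\sigma^2I)$. The user then chooses as if her context were $\theta_t+\zeta_t$, but her utility is still governed by $\theta_t$. Take $d=1$, $\mu_1=1$, $\mu_2=-1$ and $\theta_t=\min\{\sigma,1\}$, and break ties in favour of arm $2$. Each sign of $\theta_t+\zeta_t$ has probability at least $\Phi(-1)>0.15$. Whatever the estimates are, arm $2$ is therefore pulled with probability at least $0.15$ in every round after the warm start. So for every fixed $\sigma>0$ the regret, as defined both here and in~\cite{AT}, is linear in $T$.
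\end{remark}

\subsection{Other Payment Schemes and Lower Bound}\label{sec:lower}

\Lottery{} ignores the data and subsidizes one arm at a time. Could a scheme do better by adapting to the data, or by subsidizing many arms together? We show that in the worst case it gains only logarithmic factors.

In our instance each arm $j$ is best for its own type of user, and can be learned cheaply only from that type. For these users several other arms, the \emph{neighbours} of $j$, are nearly as good and already well estimated. When noise depresses the estimate of $j$, its users take it only if it pays more than all its neighbours. The arms for which this holds in a given round form an independent set of the neighbour graph. If all independent sets are small, almost every paid round is wasted.

To realize such a graph in low dimension we need vectors that are nearly orthogonal in the sense of Alon and Szegedy~\cite{AS}. The next lemma is only a tool, and its proof combines two known methods. One is the hypercontractive mixing argument of Klartag and Regev~\cite{KR}. The other is the counting of independent sets of Alon and R\"odl~\cite{AR}, applied to orthogonality over finite fields in~\cite{HMMW}.

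\begin{lemma}\label{lem:graph}
Let $L=\lceil\ln(9N^2)\rceil$ and $n=400L^2$. There are $x_1,\dots,x_N\in\{\pm n^{-1/2}\}^n$ such that the graph on $\{1,\dots,N\}$ with $i\sim j\iff x_i\cdot x_j=0$ has no isolated vertex and no independent set of size greater than $n$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of $x\in\{\pm1\}^n$ whose coordinates have product $1$. Call a subset of $\Omega$ \emph{large} if it has at least $e^{-L}2^n$ points. Put $\rho=1/(30L)$.

\emph{Step 1: if $A,A'$ are large, at least a fraction $\rho$ of the pairs in $A\times A'$ are orthogonal.} Let $f=2^n\mathbf 1_A/|A|$ and $f'=2^n\mathbf 1_{A'}/|A'|$. In terms of their Fourier--Walsh coefficients, set $b_k=\sum_{|S|=k}\hat f(S)\hat f'(S)$. The fraction in question equals
\[
2^{-n}\binom n{n/2}\sum_{k=0}^n\lambda_kb_k,
\]
where $\lambda_k=\E[\sigma_1\cdots\sigma_k]$ for a uniform sign vector $\sigma$ with zero sum.

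The number $\binom nk\lambda_k$ is the coefficient of $y^k$ in $(1-y^2)^{n/2}$. So $\lambda_k=0$ for odd $k$, $\lambda_{n-k}=\lambda_k$, and
\[
|\lambda_{2j}|=\prod_{l=1}^j\frac{2l-1}{n-2l+1}.
\]
For $1\le j\le n/4$ this is non-increasing in $j$ and at most $(4j/n)^j$.

Since $f$ and $f'$ have mean $1$ and are supported on $\Omega$, we have $b_0=1$ and $b_{n-k}=b_k$. Also $\sum_k|b_k|\le\|f\|_2\|f'\|_2\le e^L$. The hypercontractive inequality~\cite[Chapter 9]{OD} states that $\sum_S\gamma^{|S|}\hat f(S)^2\le\|f\|_{1+\gamma}^2$ for $0\le\gamma\le1$. For both $f$ and $f'$ the right side is at most $e^{2\gamma L}$. Taking $\gamma=j/L$ and using Cauchy--Schwarz gives $|b_{2j}|\le(eL/j)^{2j}$ for $1\le j\le L$. Bounding $|\lambda_k|$ by $|\lambda_{2L}|$ for $2L<k<n-2L$, we obtain
\[
\sum_k\lambda_kb_k\ge2-2\sum_{j=1}^L\Big(\frac{e^2}{100j}\Big)^j-\Big(\frac{e}{100L}\Big)^L\ge1 .
\]
The claim follows from $2^{-n}\binom n{n/2}\ge(2n)^{-1/2}\ge\rho$.

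\emph{Step 2: sampling.} Call $x\in A$ \emph{exceptional} for $A$ if $A$ is not large, or if $x$ is orthogonal to fewer than $\rho|A|$ points of $A$. By Step 1, the exceptional points never form a large set.

Draw $k=60L^2$ independent uniform points of $\Omega$. Let $A_s$ be the set of points of $\Omega$ orthogonal to none of the first $s$ draws. If no two draws are orthogonal, then draw $s$ lies in $A_{s-1}$ for every $s$. A non-exceptional draw requires $A_{s-1}$ to be large and gives $|A_s|\le e^{-\rho}|A_{s-1}|$. As $|A_0|=2^{n-1}$, there are at most $L/\rho=k/2$ such draws. Each draw is exceptional with conditional probability at most $2e^{-L}$. So the probability that no two draws are orthogonal is at most $2^k(2e^{-L})^{k/2}<N^{-k}$.

By a union bound, some list of $\lfloor N/2\rfloor$ points has an orthogonal pair among any $k$ of its entries. Append a copy of the list with the first $n/2$ coordinates negated. Each point is orthogonal to its copy. If $N$ is odd, repeat one point. Independent sets now have size at most $2k\le n$. Scale all points by $n^{-1/2}$.
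\end{proof}

Fix these vectors. Let $D=2+3n^2+n$, assume $d\ge D$, and set
\begin{gather*}
M=\lfloor d/D\rfloor,\qquad m=\Big\lfloor\frac{T}{4NMD}\Big\rfloor,\qquad q=\tfrac34\Phi(-9),\qquad c_*=\frac{q^2}{2000},\\
\beta=3\sqrt{D\ln(1+T)+2\ln(60NM/q)},\qquad \kappa=\frac1{\sqrt{3M}},\\
\eps=\frac{\kappa}{2\beta n^2N^2},\qquad g=\frac{\kappa\eps}{n^2N^2}=2\beta\eps^2 .
\end{gather*}
Thus $\eps^{-2}=12\beta^2n^4N^4M$. The instance depends on two further integers $K$ and $T'$. With $z=K^{-1/2}$, we require
\begin{equation}\label{eq:cond}
\eps^{-10}\le K\le\frac{m}{2\beta^2},\qquad 16NMK\le T'\le\frac T2,\qquad \min\{zT',B\}\le\frac{c_*N^2M}{nz}.
\end{equation}
In particular $z\le\eps^5$.

Let $c_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$, so that $1-c_i\cdot c_j\ge8/N^2$ for $i\ne j$. Define unit vectors in $\R^{3n^2}$ by
\[
\phi_i=\tfrac1{\sqrt2}\,x_i\otimes x_i\otimes(1,c_i),\qquad\psi_i=\tfrac1{\sqrt2}\,x_i\otimes x_i\otimes(-1,c_i).
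\]
Then $\phi_j\cdot\psi_i=-\frac12(x_i\cdot x_j)^2(1-c_i\cdot c_j)$. This is $0$ if $i=j$ or $i\sim j$, and at most $-4/(nN)^2$ otherwise.

\begin{definition}[The hard instance]\label{def:instance}
The noise is independent standard Gaussian. Split the first $MD$ coordinates into $M$ blocks, each a copy of $\R^2\oplus\R^{3n^2}\oplus\R^n$. All vectors vanish on the remaining coordinates. In every block,
\[
\mu_i=(\kappa c_i,\ \kappa\psi_i,\ z\eps^{-2}x_i).
\]
Each context is supported on a single block, and contexts arrive in three stages.
\begin{enumerate}
\item For each block, arm $i$, sign, and coordinate vector $v$ of the first two summands, the context $(\frac12c_i,0,0)\pm\eps v$ arrives $m$ times.
\item For each block, arm $i$, sign, and $v$ in an orthonormal basis of $x_i^\perp$, the context $(\frac12c_i,0,\pm\eps^2v)$ arrives $m$ times.
\item In each of $T'$ rounds, independently, the context is $0$ with probability $1/2$. Otherwise a pair (block $b$, arm $j$) is drawn uniformly, and the context is $\tau_j=(0,\eps\phi_j,\eps^2x_j)$ in block $b$.
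\end{enumerate}
Any remaining contexts are $0$. A run of $m$ equal contexts in stage 1 or 2 is a \emph{lesson} for arm $i$. An arrival of $\tau_j$ in block $b$ is a \emph{test} of $(b,j)$.
\end{definition}

The first two stages take $2NM(D-1)m\le T/2$ rounds. All contexts and attribute vectors have norm at most $1$, since $z\eps^{-2}\le\kappa$. The regressions in different blocks are separate, so we use $\mu_i$, $\est_i$, $V_i$ and $\omega_i=\est_i-\mu_i$ for the current quantities in the block under discussion.

In a lesson for $i$, arm $i$ beats every other arm by at least $4\kappa/N^2-2\kappa\eps\ge3g$. In a test,
\begin{equation}\label{eq:values}
\tau_j\cdot\mu_j=z,\qquad\tau_j\cdot\mu_i=0\ \text{ if }i\sim j,\qquad\tau_j\cdot\mu_i\le z-4g\ \text{ otherwise}.
\end{equation}
A \emph{home pull} of $(b,j)$ is a pull of $j$ in a test of $(b,j)$. A \emph{stray pull} is a pull of an arm other than $i$ in a lesson for $i$, or of an arm of the third kind in~\eqref{eq:values} in a test. Every stray pull has regret at least $3g$. Every test without a home pull has regret at least $z$.

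\begin{lemma}\label{lem:trap}
Assume~\eqref{eq:cond}. On this instance, every payment scheme with $\E P(T)\le B$ has $\E R(T)\ge c_*zT'$. This holds even if the scheme knows the attributes.
\end{lemma}
\begin{proof}
Suppose that $\E R(T)<c_*zT'$.

\emph{Step 1: blocked arms are rarely pulled.} Call $(b,j)$ \emph{blocked} in a round if, in block $b$, we have $\tau_j\cdot\est_j\le\tau_j\cdot\est_i-z$ for all $i\sim j$. Let $F$ be the total number of home pulls made while the pair concerned is blocked. Such a pull requires $j$ to belong to
\[
I_t=\{j:\ p_j^t\ge p_i^t+z\text{ for all }i\sim j\}.
\]
This set is independent, so $|I_t|\le n$. Since no vertex is isolated, it is empty unless $\max_ip_i^t\ge z$.

In stage 3 the context is independent of the past and of $p^t$. A round with $I_t\neq\emptyset$ therefore adds at most $n/(2N)$ to $F$ in conditional expectation. It also costs at least $z/2$ in conditional expectation, because a user with context $0$ takes the largest payment. Hence, by~\eqref{eq:cond},
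\[
\E F\le\frac n{2N}\min\{T',2B/z\}\le c_*NMK .
\]

\emph{Step 2: a good outcome.} For each pair $(b,j)$, draw in advance the noises of its successive home pulls, and let $G_k$ be the sum of the first $k$. This does not change the law of the process. Call the pair \emph{unlucky} if it is tested at least $T'/(4NM)$ times and $G_k\le-7\sqrt K$ for all $K\le k\le2K$.

The number of tests is binomial with mean $T'/(2NM)\ge8$, so the first condition has probability at least $1/2$ by Chebyshev's inequality. The second holds if $G_K\le-9\sqrt K$ and $|G_k-G_K|\le2\sqrt K$ throughout. By Kolmogorov's inequality this has probability at least $q$. The two conditions are independent, so the expected fraction of unlucky pairs is at least $q/2$. Therefore, with probability at least $q/4$,
\begin{equation}\label{eq:unlucky}
\text{at least }qNM/4\text{ pairs are unlucky.}
\end{equation}

We also use~\cite[Theorem 1]{APS}. It states that if each vector $X_s$ is determined before $\eta_s$, and $V_t=\lambda I+\sum_{s<t}X_sX_s^\top$ with $\lambda>0$, then with probability at least $1-\delta'$, for all $t$,
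\[
\Big\|\sum_{s<t}\eta_sX_s\Big\|_{V_t^{-1}}^2\le\ln\det(V_t/\lambda)+2\ln(1/\delta').
\]
For a pair $(b,j)$, let $\xi_s=\eps^{-2}\,\theta_s\cdot(0,0,x_j)\in[-1,1]$ if round $s$ is a stray pull of $j$ in block $b$, and let $\xi_s=0$ otherwise. Apply the theorem with $\lambda=1$ and $\delta'=q/(60NM)$, once to the contexts on which $j$ is pulled in block $b$ and once to the scalars $\xi_s$. Except with probability $q/20$, for all pairs and at all times,
\begin{equation}\label{eq:conf}
\|\omega_j\|_{V_j}\le\beta,\qquad\Big|\sum_{s<t}\xi_s\eta_s\Big|\le\beta\Big(1+\sum_{s<t}\xi_s^2\Big)^{1/2}.
\end{equation}
By Markov's inequality, each of the following fails with probability at most $q/20$:
\begin{equation}\label{eq:markov}
R(T)\le\tfrac{20}qc_*zT',\qquad P(T)\le\tfrac{20}qB,\qquad F\le\tfrac{20}qc_*NMK .
\end{equation}
Since $4q/20<q/4$, some outcome satisfies~\eqref{eq:unlucky}, \eqref{eq:conf} and~\eqref{eq:markov}. Fix it. The rest of the proof is deterministic.

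\emph{Step 3: neighbours are well estimated.} There are at most $R(T)/g\le zT/g\le\eps^3T/2$ stray pulls. This is at most $m/2$, because $m\ge T/(8NMD)\ge\eps^2T$. So in every lesson for $i$, arm $i$ is pulled at least $m/2$ times.

Let $\Pi$ project onto the first two summands, and let $\Pi_i$ project onto $x_i^\perp$ in the third. Pair the two signs and use $(y+w)(y+w)^\top+(y-w)(y-w)^\top\succeq2ww^\top$. This gives $V_i\succeq I+m\eps^2\Pi$ after stage 1, and $V_i\succeq I+m\eps^2\Pi+m\eps^4\Pi_i$ after stage 2. If $i\sim j$, then $x_j\in x_i^\perp$. So throughout stage 3, by~\eqref{eq:values}, \eqref{eq:conf} and~\eqref{eq:cond},
\begin{equation}\label{eq:nbr}
|\tau_j\cdot\est_i|=|\tau_j\cdot\omega_i|\le\eps\|\Pi\omega_i\|+\eps^2\|\Pi_i\omega_i\|\le\beta\sqrt{2/m}\le z .
\end{equation}

\emph{Step 4: stray pulls cost money.} The third component of every context $\theta$ has norm at most $\eps^2$. After stage 1, every arm therefore satisfies
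\[
|\theta\cdot\omega_i|\le\frac{\beta}{\eps\sqrt m}+\beta\eps^2\le\frac z\eps+\frac g2\le g .
\]
A stray arm is worse than the best arm by at least $3g$, so it appears worse by at least $g$. It is thus pulled only for a payment of at least $g$. By~\eqref{eq:markov} and~\eqref{eq:cond}, the number $W$ of stray pulls in stages 2 and 3 satisfies
\begin{equation}\label{eq:W}
W\le\frac{\min\{R(T),P(T)\}}g\le\frac{N^2M}{zg},\qquad\text{so}\qquad\beta^2W\le\frac{\eps^{-4}}z\le\eps K .
\end{equation}

\emph{Step 5: unlucky pairs become blocked.} Consider a round $t$ of stage 3 before which $(b,j)$ has had $k$ home pulls. The normal equations of arm $j$ in block $b$ read
\begin{equation}\label{eq:normal}
\est_j=\sum_s\theta_s(\eta_s-\theta_s\cdot\omega_j),
\end{equation}
where $s$ ranges over its earlier pulls in that block. Take the inner product with $\eps^{-2}(0,0,x_j)$. This vector is orthogonal to all contexts of stage 1, to the lessons for $j$, and to $\tau_i$ for $i\sim j$. Only home pulls and the stray pulls of stages 2 and 3 remain, so
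\[
k\,\tau_j\cdot\omega_j=G_k+\sum_{s<t}\xi_s(\eta_s-\theta_s\cdot\omega_j)-\eps^{-2}\,\est_j\cdot(0,0,x_j).
\]
We have $\sum_s\xi_s^2\le W$ and $\|\est_j\|\le1+\beta\le2\beta$. Over the pulls in~\eqref{eq:normal} we also have $\sum_s(\theta_s\cdot\omega_j)^2\le\|\omega_j\|_{V_j}^2\le\beta^2$. By Cauchy--Schwarz, \eqref{eq:conf}, \eqref{eq:W} and $\beta\le1/\eps$,
\[
|k\,\tau_j\cdot\omega_j-G_k|\le\beta\sqrt{1+W}+\beta\sqrt W+2\beta\eps^{-2}\le(2\sqrt\eps+3\eps^2)\sqrt K\le\sqrt K .
\]
If the pair is unlucky and $K\le k<2K$, it follows that
\[
\tau_j\cdot\est_j\le z-6\sqrt K/k\le-2z .
\]
By~\eqref{eq:nbr}, the pair is then blocked.

\emph{Step 6: counting.} By Step 5, an unlucky pair that reaches $2K$ home pulls contributes at least $K$ to $F$. By~\eqref{eq:markov} there are at most $20c_*NM/q\le qNM/8$ such pairs. So at least $qNM/8$ unlucky pairs have fewer than $2K\le T'/(8NM)$ home pulls, although each is tested at least $T'/(4NM)$ times. Hence
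\[
R(T)\ge\frac{qNM}8\cdot\frac{T'}{8NM}\cdot z=\frac{qzT'}{64}.
\]
This contradicts~\eqref{eq:markov}, which gives $R(T)\le qzT'/100$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $T\ge3$, $d\ge C\ln^4N$ and $\min\{T,B\}\ge(Nd\ln T)^C$, where $B=\infty$ is allowed. For every scheme that satisfies $\E P(T)\le B$ on all instances, there is an instance with standard Gaussian noise and non-adaptive random contexts on which
\[
\E R(T)\ge\frac{c}{\ln^8N\,\ln T}\Big(N\sqrt{dT}+\frac{N^2dT}B\Big).
\]
Consequently, the minimax expected regret in this range is $\tilde\Theta(N\sqrt{dT}+N^2dT/B)$.
\end{theorem}
\begin{proof}
The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants. For large $C$ we have $d\ge D$ and
\[
n\asymp\ln^2N,\qquad M\asymp d/n^2,\qquad m\asymp T/(Nd),\qquad\beta\asymp n\sqrt{\ln T}.
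\]
Moreover $1/\eps$ is at most a fixed power of $Nd\ln T$. So for large $C$, both choices of $K$ below satisfy $K\ge\eps^{-10}$.

We first show that, for any budget,
\begin{equation}\label{eq:first}
\E R(T)\gtrsim\frac{N\sqrt{dT}}{n^4\sqrt{\ln T}}
\end{equation}
on some instance. If $c_*N\ge16n$, take $K=\lfloor m/(2\beta^2N)\rfloor$ and $T'=\lfloor c_*N^2MK/n\rfloor$. Then $16NMK\le T'\le NMm\le T/2$, and~\eqref{eq:cond} holds. Lemma~\ref{lem:trap} gives $\E R(T)\gtrsim N^2M\sqrt K/n$, which is~\eqref{eq:first}.

If $c_*N<16n$, then $N$ is bounded by an absolute constant, and the classical bound $\Omega(\sqrt{dT})$ suffices. To recall it, present each coordinate vector $h=\lfloor T/d\rfloor\ge d$ times. Give $\mu_1$ independent uniform coordinates $\pm h^{-1/2}$, and let the other attributes be $0$. Flipping one sign changes the law of the observations by at most $2$ in relative entropy. By the Bretagnolle--Huber inequality~\cite[Theorem 14.2]{LS}, each of these rounds has regret $h^{-1/2}$ with probability at least $e^{-2}/4$. So some choice of signs has expected regret $\gtrsim\sqrt{dT}$.

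For the second term, let $B<\infty$, and take $K=\lceil(nB/(c_*N^2M))^2\rceil$ and $T'=\lfloor T/2\rfloor$. Then
\[
T/\sqrt K\asymp N^2dT/(n^3B).
\]
If $K\le m/(2\beta^2)$, then $16NMK\le2T/D\le T'$, so~\eqref{eq:cond} holds. Lemma~\ref{lem:trap} gives $\E R(T)\gtrsim N^2dT/(n^3B)$. Otherwise $T/\sqrt K\lesssim\beta T/\sqrt m$. Using $n^4\lesssim\sqrt N$, we get
\[
N^2dT/B\lesssim n^4\sqrt{NdT\ln T}\lesssim N\sqrt{dT\ln T},
\]
and~\eqref{eq:first} gives $\E R(T)\gtrsim N^2dT/(Bn^4\ln T)$. The larger of the bounds for the two terms proves the claim. The matching upper bound is Theorem~\ref{thm:upper} with $\delta=1/T$.
\end{proof}

Taking $d=\lceil C\ln^4N\rceil$ and $T$ a large power of $N$ rules out any regret bound $N^{1-\gamma}\sqrt T\,\mathrm{poly}(d,\log NT)$ with $\gamma>0$.

\begin{remark}\label{rem:ols}
A warm start does not help, and the bound is not caused by the bias of ridge regression. Suppose each arm first receives $m_0\ge1$ free observations on every coordinate vector, and ordinary least-squares estimates are displayed. Theorem~\ref{thm:lower} then holds whenever $\min\{T,B\}\ge(m_0Nd\ln T)^C$.

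Indeed, in each block we now have $V_j=m_0I+\sum_s\theta_s\theta_s^\top$ and $V_j\omega_j=\sqrt{m_0}\,\nu_j+\sum_s\eta_s\theta_s$, with $\nu_j$ standard Gaussian in $\R^D$. The bound $\|\nu_j\|\le\sqrt D+\sqrt{2\ln(1/\delta')}$ fails with probability at most $\delta'$. Using it together with $\lambda=m_0$ for the contexts, \eqref{eq:conf} still fails with probability at most $3NM\delta'=q/20$. The left side of~\eqref{eq:normal} becomes $m_0\omega_j-\sqrt{m_0}\,\nu_j$, whose norm is at most $2\sqrt{m_0}\,\beta$. The new threshold ensures $K\ge m_0\eps^{-10}$, so Step 5 has the same conclusion. In the case of bounded $N$, the relative entropy is at most $4$, as $m_0\le h$. Nothing else changes.
\end{remark}

\section{Conclusion}

We determined, up to logarithmic factors, how regret trades against payments when myopic users have hidden adversarial contexts. A lottery that ignores the data attains the trade-off, and in the range of Theorem~\ref{thm:lower} no adaptive scheme improves on it. Several questions remain.
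\begin{itemize}
\item The lower bound needs $d\ge C\ln^4N$. We do not know the optimal dependence on $N$ when $d$ is constant.
\item The two bounds differ by logarithmic factors, and the lower bound needs polynomially large $T$ and $B$. Its constants are far from optimized, so it says little about small markets.
\item The lower bound relies on the platform displaying least-squares estimates. It would be useful to know how much freedom in the display is needed to recover a $\sqrt N$ dependence.
\end{itemize}

\end{document}
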